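\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\title{Smoothed Frequencies of Frequencies Are\\ Nearly Sufficient and Nearly Minimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{profile} of $n$ independent draws from an unknown discrete distribution records how many classes were seen once, twice, and so on. It contains everything the sample says about questions that ignore class labels, and storing it takes $\Theta(\sqrt n)$ bits in the worst case. We show that local polynomial smoothing of the profile loses almost none of this information. From a fit of degree $D$ on bins of width of order $\sqrt{j/\log n}$ around frequency $j$, one can generate a profile whose law, jointly with the set of unseen classes, is within $16n^{3/2}2^{-D}$ of the true law in total variation. This holds for every distribution, at fixed sample size.
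We also show that no summary is much shorter. For every error $0<\eps\le1/2$, the least number of bits that suffices for all distributions is
\[
\min\bigl\{\sqrt n,\ n^{1/3}\log^{4/3}(1/\eps)\bigr\}
\]
up to factors polylogarithmic in $n$. Thus $n^{1/3+o(1)}$ bits suffice for polynomially small error, and order $\sqrt n$ becomes necessary at error $\exp(-n^{1/8+o(1)})$.
\end{abstract}

\section{Introduction}

Which features of a sample carry its information about the classes it missed? \citet{lee} answer this question for one quantity and in expectation. They express the expected missing mass through the expected frequencies of frequencies, with a remainder that is exponentially small for a fixed nondegenerate distribution. Statistical practice goes further. Since \citet{good}, the observed frequencies of frequencies have been \emph{smoothed}, and the residuals discarded as noise. We ask whether this can be justified for the realized sample and for all label-free questions at once, and how much can be discarded at a given accuracy.

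\subsection{Background}

Let $p$ be an unknown distribution on a finite or countable set $\mathcal X$ of classes. In a sample of $n$ independent draws, let $N_x$ be the frequency of class $x$, and put
\[
\Phi_j=\sum_x\ind(N_x=j),\qquad M_k=\sum_xp_x\ind(N_x=k).
\]
The vector $\Phi=(\Phi_j)_{j\ge1}$ is the \emph{profile}; its \emph{size} is $\sum_jj\Phi_j=n$. We call $M_0$ the \emph{missing mass} and $M_k$ a \emph{total mass}. Throughout, $\ell=\log n$ is the natural logarithm, $c,C$ are positive absolute constants that may change between occurrences, and $\poi_\lambda(j)=e^{-\lambda}\lambda^j/j!$. For random variables $Y,Y'$, we write $\TV(Y,Y')$ for the total variation distance between their laws.

\textbf{Smoothing}. The Good--Turing estimator $(k+1)\Phi_{k+1}/n$ of $M_k$ is noisy for large $k$, which motivated the smoothing methods of \citet{good} and \citet{gale}. Later guarantees concern particular targets and losses. Examples are probability estimation in relative entropy \citep{ajos,hnsw}, minimax rates for total masses \citep{yi}, and symmetric properties estimated by local moment matching \citep{hjw}. Such guarantees leave open whether the discarded part of the profile would help with another task.

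\textbf{Approximate sufficiency}. A guarantee for all tasks is given by approximate sufficiency \citep{lecam}. A \emph{$b$-bit summary} consists of an encoder that maps $\Phi$ to $b$ bits and a decoder that maps these bits to a profile $\Phi'$ of size $n$. Neither knows $p$. They may share a random seed that is independent of the sample. Define
\[
B(n,\eps;\mathcal P)=\min\Bigl\{b:\text{ some $b$-bit summary has }\sup_{p\in\mathcal P}\TV(\Phi,\Phi')\le\eps\Bigr\},
\]
and write $B(n,\eps)$ when $\mathcal P$ consists of all distributions on $\mathbb N$. Any procedure based on the profile can be run on $\Phi'$ instead. For a loss with values in $[0,1]$, its risk then changes by at most $\eps$ at every $p\in\mathcal P$. \citet{hayashi} studied the size of such summaries for parametric families of fixed dimension.

\textbf{Size of the profile}. Profiles are integer partitions of $n$, so there are $e^{\Theta(\sqrt n)}$ of them. \citet{hao} characterized the entropy of the profile, and hence the cost of storing it exactly, up to logarithmic factors for each $p$. On the other hand, the largest mutual information between $p$ and $\Phi$ is $n^{1/3}$ up to logarithmic factors \citep{ado}, and the same exponent governs the competitive analysis of profile maximum likelihood \citep{hs}. Small mutual information does not imply a short summary; Section~\ref{sec:lower} gives a simple counterexample. We are not aware of an earlier summary with $o(\sqrt n)$ bits and vanishing error.

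\textbf{Dependent frequencies}. The likelihood of a profile is a permanent, because it sums over all ways to match frequencies to classes. This remains so under the Poisson approximation. \citet{hnw} compare such permutation mixtures with product laws and obtain $\chi^2$ bounds that do not grow with the number of classes. For a fixed family, these bounds do not vanish. We will work with the permanent itself.

\subsection{Contribution of the Paper}

A \emph{binning} is a partition of the positive integers into intervals, or \emph{bins}, of the form
\begin{equation}\label{eq:bin}
I=\{a,\dots,a+w\},\qquad 0\le w\le\tfrac1{100}\sqrt{a/\ell}.
\end{equation}
The \emph{standard binning} starts at $a=1$ and always takes the largest allowed $w$. Splitting a bin into intervals preserves \eqref{eq:bin}. The \emph{smoothed profile of degree $D$} is
\[
T_D=\Bigl(\sum_{j\in I}j^r\Phi_j\ :\ I\text{ a bin},\ 0\le r\le D\Bigr).
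\]
Knowing $T_D$ is equivalent to knowing, on each bin, the least-squares fit to $j\mapsto\Phi_j$ by polynomials of degree at most $D$.

Let $\G$ record, for each class $x$, whether $x$ is unseen and otherwise which bin contains $N_x$. For a given $p$, it determines the missing mass. Our first result is that the residuals of the fit can be regenerated without knowing $p$ or $\G$.

\begin{theorem}\label{thm:sufficient}
Fix $n\ge3$, an integer $D\ge1$, and a binning. There is a randomized map from $T_D$ to a profile $\Phi'$, not depending on $p$, such that for every $p$,
\[
\TV\bigl((\G,\Phi),(\G,\Phi')\bigr)\le16\,n^{3/2}\,2^{-D}.
\]
\end{theorem}

Our second result determines the trade-off between length and error over \emph{all} summaries, up to powers of $\log n$.

\begin{theorem}\label{thm:bits}
For all sufficiently large $n$ and all $0<\eps\le1/2$, with $L=\log(n/\eps)$,
\[
c\min\bigl\{\sqrt n,\ n^{1/3}L^{4/3}\ell^{-2}\bigr\}\ \le\ B(n,\eps)\ \le\ C\min\bigl\{\sqrt n,\ n^{1/3}L^{4/3}\ell^{4/3}\bigr\}.
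\]
Moreover, $B(n,\eps)\ge cn^{1/3}$. The upper bound is attained by $T_D$ with the standard binning and $D=O(L)$.
\end{theorem}

For polynomially small error, $O(n^{1/3}\log^{8/3}n)$ bits therefore suffice. For exponentially small error there is a transition: for each fixed $\gamma>0$,
\[
B\bigl(n,e^{-n^\gamma}\bigr)=
\begin{cases}
n^{(1+4\gamma)/3+o(1)}&\text{if }\gamma\le1/8,\\
\Theta(\sqrt n)&\text{if }\gamma>1/8.
\end{cases}
\]
Section~\ref{sec:local} adds a distribution-specific version for errors between $1/n$ and $1/2$.

The upper bound uses the zero-free region for permanents and the Taylor interpolation method of \citet{barvinok}. We extend the interpolation to allow rows outside that region. The lower bound shows that an accurate summary must preserve the Laplace transform of the profile on a short segment. It then uses a harmonic measure argument of the kind developed by \citet{be} and applied to trace reconstruction by \citet{dos} and \citet{np}. The bound $cn^{1/3}$ alone is a packing argument in the spirit of \citet{ado}, and we claim no novelty for it.

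\section{Dependencies Between Frequencies in a Bin}\label{sec:dependencies}

Classes whose frequencies fall into one bin need not have the same probability. We show that, once the power sums of these frequencies are known, the differences have almost no further effect on the profile.

\subsection{Permanents and Power Sums}

We use the following published result.

\begin{theorem}[\citealp{barvinok}]\label{thm:barvinok}
If every entry of a complex square matrix is within $1/6$ of $1$, then its permanent is nonzero.
\end{theorem}

Barvinok proves this with a constant slightly larger than $0.19$ in place of $1/6$.

\begin{lemma}\label{lem:permanent}
Let $\tau\in\mathbb R^K$, and let $u,v\in[0,1]^K$ satisfy $\sum_iu_i^r=\sum_iv_i^r$ for $1\le r\le D$. Put $W=\sum_x|\tau_x|\ind(|\tau_x|>1/16)$. Then
\[
\left|\log\frac{\per(e^{\tau_xu_i})_{x,i}}{\per(e^{\tau_xv_i})_{x,i}}\right|\le\bigl(K+2e^{13W}\bigr)2^{-D}.
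\]
\end{lemma}

\begin{proof}
Call $O=\{x:|\tau_x|>1/16\}$ the set of \emph{outliers}. For $z\in\mathbb C$, let $P_u(z)=\per(e^{z\tau_xu_i})/K!$. Define $Q_u(z)$ in the same way with the outlier rows replaced by rows of ones.

The coefficient of $z^r$ in either function is a symmetric polynomial of degree at most $r$ in $u$. It is therefore determined by the first $r$ power sums of $u$. Hence $P_u$ and $P_v$ have the same Taylor coefficients through order $D$, and so do $Q_u$ and $Q_v$.

\emph{The ordinary rows.} For $|z|\le2$, all entries of the matrix defining $Q_u$ are within $e^{1/8}-1<1/6$ of $1$. By Theorem~\ref{thm:barvinok}, $\log Q_u$ has an analytic branch on this disc that vanishes at $0$. Its real part is at most $K/8$. By Carath\'eodory's inequality, its $r$th Taylor coefficient has modulus at most $(K/4)2^{-r}$. The same holds for $v$. Summing over $r>D$ gives
\begin{equation}\label{eq:ordinary}
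|\log Q_u(1)-\log Q_v(1)|\le K2^{-D}.
\end{equation}

\emph{The outliers.} Fix $|z|\le2$. In the matrix defining $P_u(z)$, replace each row $x\in O$ by the row with entries $1+s_x(e^{z\tau_xu_i}-1)$. The normalized permanent is then a multi-affine polynomial
\[
F(s)=\sum_{A\subseteq O}c_A\prod_{x\in A}s_x,\qquad F(0)=Q_u(z),\quad F(1,\dots,1)=P_u(z).
\]
By Theorem~\ref{thm:barvinok}, it has no zero on the polydisc $|s_x|\le r_x:=1/(6(e^{2|\tau_x|}-1))$.

Given $A\subseteq O$, substitute $s_x=yr_x$ for $x\in A$ and $s_x=0$ otherwise. The resulting polynomial in $y$ has degree at most $|A|$ and no root in the unit disc. Its constant term is $c_\emptyset$, and its coefficient of $y^{|A|}$ is $c_A\prod_{x\in A}r_x$. Taking the product of the roots when $c_A\ne0$, we get $|c_A|\prod_{x\in A}r_x\le|c_\emptyset|$. Thus $G_u=P_u/Q_u$ satisfies
\[
|G_u(z)|\le\prod_{x\in O}\bigl(1+6(e^{2|\tau_x|}-1)\bigr)\le e^{12W}\qquad(|z|\le2).
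\]
The functions $G_u$ and $G_v$ agree through order $D$, so Cauchy's estimate gives $|G_u(1)-G_v(1)|\le2e^{12W}2^{-D}$. Comparing the positive matrices entrywise at $z=1$ shows that $G_u(1),G_v(1)\ge e^{-W}$. Hence $|\log G_u(1)-\log G_v(1)|\le2e^{13W}2^{-D}$. Adding \eqref{eq:ordinary} proves the lemma.
\end{proof}

\subsection{Regenerating the Profile}

\textbf{The decoder}. For each bin $I$, the smoothed profile gives the number $K_I$ of classes in that bin and the first $D$ power sums of their frequencies. Let $\mathcal F_I\subseteq I^{K_I}$ be the set of vectors with these power sums. Independently for each occupied bin, the decoder draws $(j_1,\dots,j_{K_I})\in\mathcal F_I$ with probability proportional to $\prod_i1/j_i!$. It returns the profile $\Phi'$ of all the frequencies drawn. In other words, it acts as though the classes in one bin were equally likely.

\textbf{The true conditional law}. Condition on $\G$ and $T_D$. The first power sums already force $\sum_xN_x=n$. Consequently, the multinomial law factorizes over the bins. On $\mathcal F_I$ it is proportional to $\prod_xp_x^{N_x}/N_x!$, where $x$ runs over the classes assigned to $I$.

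Now forget which class has which frequency. The true probability of a multiset $\{j_1,\dots,j_{K_I}\}$, divided by its probability under the decoder, is proportional to $\per(p_x^{j_i})_{x,i}$.

For $1\le j\le n$ in the bin $\{a,\dots,a+w\}$, define
\begin{equation}\label{eq:tilt}
\tau(\lambda,j)=w\log(\lambda/a),
\end{equation}
and set $\tau(\lambda,j)=0$ for $j=0$ and $j>n$. Put $\tau_x=\tau(np_x,N_x)$, which is determined by $\G$. A bin with $w=0$ is decoded exactly. In any other bin, with $u_i=(j_i-a)/w\in[0,1]$,
\[
p_x^{j_i}=p_x^a\,(a/n)^{j_i-a}\,e^{\tau_xu_i}.
\]
The first two factors contribute a constant to the permanent, because $\sum_ij_i$ is fixed on $\mathcal F_I$. The first $D$ power sums of $u$ are also fixed on $\mathcal F_I$, so Lemma~\ref{lem:permanent} applies.

If the logarithm of the ratio of two probability mass functions varies by at most $\eta$, their total variation distance is at most $1-e^{-\eta}\le\eta$. There are at most $n$ occupied bins, and $\sum_IK_I\le n$. Summing over the bins and averaging gives
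\begin{equation}\label{eq:tv}
\TV\bigl((\G,\Phi),(\G,\Phi')\bigr)\le\bigl(n+2n\,\E e^{13W}\bigr)2^{-D},
\qquad W=\sum_{x\in\mathcal X}|\tau_x|\ind(|\tau_x|>1/16).
\end{equation}

\begin{lemma}\label{lem:outliers}
For every $p$ and $n\ge3$, we have $\E e^{13W}\le e^2\sqrt n$.
\end{lemma}

The proof is in Appendix~\ref{app:outliers}. Since $n+2e^2n^{3/2}\le16n^{3/2}$, \textbf{Theorem~\ref{thm:sufficient} follows.}

\textbf{Missing and total mass}. Theorem~\ref{thm:sufficient} preserves the joint law with $\G$. It therefore also covers targets that depend on the sample.

\begin{corollary}\label{cor:mass}
In the setting of Theorem~\ref{thm:sufficient}, suppose that $k=0$ or that $\{k\}$ is a bin. Let $\hat M$ be a $[0,1]$-valued estimator that is invariant under renaming the classes. There is a function $\tilde M$ of $T_D$ such that, for every $p$,
\[
\E(\tilde M-M_k)^2\le\E(\hat M-M_k)^2+16n^{3/2}2^{-D}.
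\]
\end{corollary}

\begin{proof}
Given the frequencies, $M_k$ is fixed and the order of the sample is uniform. Averaging $\hat M$ over all orders yields a function $m(\Phi)$ whose mean squared error is no larger. The loss $(m(\Phi)-M_k)^2$ is a $[0,1]$-valued function of $(\G,\Phi)$. Apply Theorem~\ref{thm:sufficient}, take $\tilde M=\E[m(\Phi')\mid T_D]$, and use Jensen's inequality.
\end{proof}

The estimator $\hat M$ may use prefixes of the sample and may be tuned on the data. In particular, the corollary applies to the search procedure of \citet{lee}, with its output clipped to $[0,1]$.

\section{The Length of a Summary}

We first count the bits in $T_D$ and then prove that a comparable number is necessary. In this section, $n$ is sufficiently large.

\subsection{A Summary with Exponentially Decaying Error}\label{sec:upper}

If $a<a'$ are the left endpoints of consecutive standard bins, then $a'-a\ge\frac1{100}\sqrt{a/\ell}$ and $a'\le3a$. Hence
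\begin{equation}\label{eq:spacing}
\sqrt{a'}-\sqrt a\ge1/(300\sqrt\ell).
\end{equation}
For any $J>0$, at most $300\sqrt{J\ell}$ bins therefore start at or below $J$. Each contributes $D+1$ integers between $0$ and $n^D$, which take $CD^2\ell$ bits. The remaining bins contain at most $n/J$ classes in total, and their frequencies can be listed with $C\ell$ bits each.

Taking $J=(n/D^2)^{2/3}\ell^{-1/3}$ shows that $T_D$ can be stored in
\[
C\ell\bigl(D^2\sqrt{J\ell}+n/J\bigr)\le Cn^{1/3}D^{4/3}\ell^{4/3}
\]
bits. As a function of $\Phi$, it can also be stored in $C\sqrt n$ bits. With $D=\lceil\log_2(16n^{3/2}/\eps)\rceil$, Theorem~\ref{thm:sufficient} gives \textbf{the upper bound of Theorem~\ref{thm:bits}.}

\subsection{A Lower Bound for All Summaries}\label{sec:lower}

\begin{proposition}\label{prop:lower}
For every integer $D$ with $100\le D\le n^{1/8}\sqrt\ell$,
\[
B(n,n^{-10D})\ge c\,n^{1/3}D^{4/3}\ell^{-2/3}.
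\]
\end{proposition}

A summary only has to reproduce the law of $\Phi$. The next lemma shows that it must then also reproduce realized likelihood ratios.

\begin{lemma}\label{lem:ratio}
Let $\mathsf Q_0,\mathsf Q_1$ be laws on a finite set with $R=d\mathsf Q_1/d\mathsf Q_0\le r$. Suppose that a Markov kernel $\mathsf K$ moves each of them by at most $\eps$ in total variation. If $Y\sim\mathsf Q_0$ and $Y'\sim\mathsf K(Y,\cdot)$, then
\[
\E\bigl(R(Y)-R(Y')\bigr)^2\le(r^2+2r)\eps.
\]
\end{lemma}

\begin{proof}
We have $\mathsf Q_0(R^2)=\mathsf Q_1(R)$ and $\E[R(Y)R(Y')]=(\mathsf Q_1\mathsf K)(R)$. The left side therefore equals $(\mathsf Q_0\mathsf K-\mathsf Q_0)(R^2)-2(\mathsf Q_1\mathsf K-\mathsf Q_1)(R)$.
\end{proof}

As an illustration, consider all laws on $2m$ points whose density with respect to the uniform law takes the values $1/2$ and $3/2$. One observation carries less than one bit of mutual information about the law. Yet averaging Lemma~\ref{lem:ratio} over these laws, with $\mathsf Q_0$ uniform, gives $\Pr(Y\ne Y')\le C\eps$. For a small constant $\eps$, a summary thus needs at least $\log_2m$ bits.

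We now prove Proposition~\ref{prop:lower}. Fix a $b$-bit summary with error at most $\eps=n^{-10D}$, and put
\begin{gather*}
S=\lfloor n^{1/3}D^{4/3}\ell^{-2/3}\rfloor,\qquad J=n/S,\qquad\mu=S/J,\qquad h=\lceil100/\mu\rceil,\\
\sigma=D/J,\qquad\omega_0=D/\sqrt J,\qquad s_*=3\ell/h.
\end{gather*}
Then $n^{1/4}\le S\le\sqrt n\le J$, $\mu\le1$, $h\le n$, and $\sigma\le1$. Also, $1/\mu=\sqrt{Jn}/S^{3/2}$ lies between $\ell\sqrt J/D^2$ and twice that number. It follows that
\begin{equation}\label{eq:parameters}
33/D\le\omega_0/s_*\le1,\qquad\sigma\le s_*/2.
\end{equation}

\textbf{Random populations}. Let $\nu$ be a finite nonzero measure on $(0,\infty)$. Draw rates $\lambda_x$ from a Poisson point process with intensity $\nu$, and give each rate an independent $\mathrm{Poisson}(\lambda_x)$ frequency. The resulting $\Phi_j$ are independent Poisson variables with means $\int\poi_\lambda(j)\,\nu(d\lambda)$. Let $\mathsf Q_\nu$ be their law conditioned on $\sum_jj\Phi_j=n$.

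Given the rates and the total $n$, the frequencies are multinomial. Thus $\mathsf Q_\nu$ is exactly a mixture of profile laws at sample size $n$, and the summary moves it by at most $\eps$.

Our base measure is $\nu_0(d\lambda)=\mu e^{-\lambda/J}d\lambda$. Its means are
\[
f_j=\mu(1+1/J)^{-j-1}.
\]
Write $\mathsf P_0$ for the unconditioned law of the profile and $\mathsf Q_0=\mathsf Q_{\nu_0}$. Under $\mathsf P_0$, there are $\mathrm{Poisson}(S)$ classes. Their frequencies are independent geometric variables on $\{0,1,\dots\}$ with success probability $\theta=S/(n+S)$. Since $S$ is a mode of $\mathrm{Bin}(n+S,\theta)$,
\begin{equation}\label{eq:condition}
\mathsf P_0\Bigl(\sum_jj\Phi_j=n\Bigr)\ge\poi_S(S)\,\frac S{n+S}\,\Pr\bigl(\mathrm{Bin}(n+S,\theta)=S\bigr)\ge\frac{\sqrt S}{e(n+S+1)^2}\ge n^{-2}.
\end{equation}

\textbf{What a summary preserves}. For profiles $\Phi,\Psi$ of size $n$, define the pseudometric
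\[
\rho(\Phi,\Psi)=\frac1{2\omega_0}\int_{-\omega_0}^{\omega_0}\Bigl|\sum_j(\Phi_j-\Psi_j)e^{-j(\sigma+\ii\omega)}\Bigr|\,d\omega.
\]

\begin{lemma}\label{lem:preserve}
If $\Phi\sim\mathsf Q_0$ and $\Phi'$ is the output of the summary, then $\rho(\Phi,\Phi')\le\frac12n^{-3D}$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
For $z\in\mathbb C\setminus\{0\}$ with $\re(1/z)\ge1$, put $\phi_z(\lambda)=\exp\bigl(-(1+1/J)(1/z-1)\lambda\bigr)$. Then $|z|\le1$, $|\phi_z|\le1$, and
\[
\int\poi_\lambda(j)\phi_z(\lambda)\,\nu_0(d\lambda)=f_jz^{j+1}.
\]
For $|\alpha|=1$, the measure
\[
\nu=\Bigl(1+\tfrac2n\re(\alpha\phi_z)+\tfrac1{n^2}\phi_{|z|^2}\Bigr)\nu_0
\]
is positive and has means $f_j|1+\alpha z^{j+1}/n|^2$. Hence $R=d\mathsf Q_\nu/d\mathsf Q_0$ is proportional to $\prod_j|1+\alpha z^{j+1}/n|^{2\Phi_j}$. This product lies in $[e^{-4},e^2]$, so $e^{-6}\le R\le e^6$. Lemma~\ref{lem:ratio} yields $\E|\log R(\Phi)-\log R(\Phi')|\le C\sqrt\eps$.

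With $\delta_j=\Phi_j-\Phi'_j$, we have
\[
\log R(\Phi)-\log R(\Phi')=2\re\sum_{r\ge1}\frac{(-1)^{r-1}\alpha^r}{rn^r}\sum_j\delta_jz^{r(j+1)}.
\]
The law of $(\Phi,\Phi')$ does not depend on $\alpha$ or $z$. Multiply by $\bar\alpha^D$ and average over the unit circle to obtain
\begin{equation}\label{eq:harmonic}
\E\Bigl|\sum_j\delta_jz^{D(j+1)}\Bigr|\le CDn^D\sqrt\eps=CDn^{-4D}.
\end{equation}
For $|\omega|\le\omega_0$, choose $z=e^{-(\sigma+\ii\omega)/D}$. This is allowed because $\cos t\ge e^{-t^2}$ for $|t|\le1$, so that $\re(1/z)=e^{1/J}\cos(\omega/D)\ge1$. Averaging \eqref{eq:harmonic} over $\omega$ gives
\[
\E\rho(\Phi,\Phi')\le Ce^\sigma Dn^{-4D}\le\tfrac14n^{-3D}.
\]
Markov's inequality finishes the proof.
\end{proof}

\textbf{Separating profiles}. Define the \emph{windows}
\[
V_i=\{(2i-2)h+1,\dots,(2i-1)h\},\qquad1\le i\le m:=\lfloor J/(2h)\rfloor.
\]
They lie in $[1,J]$, consecutive windows have $h$ integers between them, and $m\ge cS$. Call $V_i$ \emph{sparse} for $\Phi$ if $\sum_{j\in V_i}\Phi_j\le1$. Let $Y(\Phi)$ record which windows are sparse, together with all $\Phi_j$ outside the sparse windows.

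\begin{lemma}\label{lem:separate}
If $\Phi\ne\Psi$ have size $n$ and $Y(\Phi)=Y(\Psi)$, then $\rho(\Phi,\Psi)>n^{-3D}$.
\end{lemma}

\begin{proof}
Let $j_0\le J$ be the first index at which the profiles differ, and put
\[
g(s)=\sum_{j\ge j_0}(\Phi_j-\Psi_j)e^{-(j-j_0)s}.
\]
This function is entire, and $|g|\le2n$ on $\re s\ge0$.

The window containing $j_0$ is sparse for both profiles. Its contribution to $g(s_*)$ is therefore $\pm1$ or $\pm(1-e^{-ts_*})$ for an integer $t\ge1$. In either case the modulus is at least $1-e^{-s_*}\ge1/n$. All other indices contribute at most $2ne^{-hs_*}=2n^{-2}$. Thus $|g(s_*)|\ge1/(2n)$.

Suppose that $\rho(\Phi,\Psi)\le n^{-3D}$. Then on a subset of $[-\omega_0,\omega_0]$ of measure at least $\omega_0$,
\[
|g(\sigma+\ii\omega)|\le2e^{J\sigma}n^{-3D}\le n^{-2D}.
\]
The function $\log|g|$ is subharmonic and bounded above on the half-plane $\re s\ge\sigma$. Hence
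\[
\log|g(s_*)|\le\int_{\mathbb R}\log|g(\sigma+\ii\omega)|\,\frac{s_*-\sigma}{\pi\bigl((s_*-\sigma)^2+\omega^2\bigr)}\,d\omega.
\]
The kernel has integral one. By \eqref{eq:parameters}, it is at least $1/(4\pi s_*)$ for $|\omega|\le\omega_0$. We obtain
\[
-\log(2n)\le\log(2n)-2D\ell\,\frac{\omega_0}{4\pi s_*}\le\log(2n)-5\ell,
\]
which contradicts $\log(2n)\le2\ell$.
\end{proof}

\textbf{Counting the outputs}. Let $\mathcal B$ be a $\rho$-ball of radius $\frac12n^{-3D}$ in the set of profiles of size $n$. By Lemma~\ref{lem:separate}, it contains at most one profile for each value of $Y$.

For $j\le J$ we have $e^{-2}\mu\le f_j\le\mu\le1$. Hence $a_i=\sum_{j\in V_i}f_j$ lies in $[1,101]$. Under $\mathsf P_0$ and given $Y$, the sparse windows are independent. A sparse window $V_i$ is empty with probability $1/(1+a_i)$, and it contains one class of frequency $j$ with probability $f_j/(1+a_i)$. Each of these probabilities is at most $1/2$. Moreover, under $\mathsf P_0$ the windows are sparse independently, each with probability at least $e^{-101}$. Therefore
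\[
\mathsf P_0(\mathcal B)\le\E\,2^{-\#\{\text{sparse windows}\}}\le\bigl(1-\tfrac12e^{-101}\bigr)^m\le e^{-cS}.
\]
By \eqref{eq:condition}, $\mathsf Q_0(\mathcal B)\le n^2e^{-cS}$.

Include all the randomness of the summary in its seed. For each value of the seed, the decoder has at most $2^b$ outputs. Lemma~\ref{lem:preserve} and a union bound give $1/2\le2^bn^2e^{-cS}$. Since $S\ge n^{1/4}$, this implies $b\ge cS$ and proves Proposition~\ref{prop:lower}.

\textbf{All error levels}. Appendix~\ref{app:packing} proves $B(n,\eps)\ge cn^{1/3}$ for $\eps\le1/2$. This implies the other lower bound of Theorem~\ref{thm:bits} when $\eps>n^{-1000}$, because then $L\le1001\ell$. For $\eps\le n^{-1000}$, apply Proposition~\ref{prop:lower} with
\[
D=\Bigl\lfloor\min\Bigl\{\frac{\log(1/\eps)}{10\ell},\ n^{1/8}\sqrt\ell\Bigr\}\Bigr\rfloor.
\]
\textbf{This completes the proof of Theorem~\ref{thm:bits}.}

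\subsection{Distribution-Specific Length}\label{sec:local}

Only the occupied bins need to be stored, so the length of $T_D$ adapts to $p$. Define
\[
d_n(p)=\#\bigl\{\lceil\sqrt{np_x}\rceil:x\in\mathcal X\bigr\},\qquad
\mathcal N(p)=\Bigl\{q:\sup_x|\sqrt{nq_x}-\sqrt{np_x}|\le40\sqrt\ell\Bigr\},
\]
where $d_n(p)$ counts distinct values and $q$ ranges over distributions on $\mathcal X$.

\begin{theorem}\label{thm:local}
For all sufficiently large $n$, every $p$, and $1/n\le\eps\le1/2$,
\[
c\,d_n(p)/\sqrt\ell-C\ell\ \le\ B\bigl(n,\eps;\mathcal N(p)\bigr)\ \le\ C\,d_n(p)\,\ell^4.
\]
The upper bound is attained by listing the occupied standard bins of $T_D$ with $D=\lceil4\log_2n\rceil$. Only the cap on the length of this list depends on $p$.
\end{theorem}

The proof is in Appendix~\ref{app:local}. A uniform distribution has $d_n(p)=1$. The Zipf distribution $p_x\propto x^{-s}$ on $\mathbb N$, with fixed $s>1$, has $d_n(p)$ of order $n^{1/(s+2)}$.

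\section{Discussion}

\textbf{Smoothing before choosing the task.} One fixed linear smoother serves every procedure that uses the profile, under every bounded loss. Because Theorem~\ref{thm:sufficient} retains the set of unseen classes, this includes predicting the number of new classes in an independent future sample of any size. Theorem~\ref{thm:bits} shows that nonlinear or adaptive summaries can save at most a polylogarithmic factor in worst-case length.

\textbf{What remains open.} The powers of $\log n$ are not determined. At constant error, our bounds are of order $n^{1/3}$ and $n^{1/3}\log^{8/3}n$. The constant in \eqref{eq:bin} is conservative, so the savings are asymptotic and we make no claim about small samples. The encoder takes the complete profile as input, and we do not show that the decoder can be run in polynomial time.

\appendix

\section{Bounding the Contribution of the Outliers}\label{app:outliers}

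We prove Lemma~\ref{lem:outliers}. The main step is the following bound for the function \eqref{eq:tilt}:
\begin{equation}\label{eq:pointwise}
|\tau(\lambda,j)|>1/16\quad\Longrightarrow\quad\poi_\lambda(j)\,e^{13|\tau(\lambda,j)|}\le\lambda n^{-2}.
\end{equation}
Under the hypothesis, $1\le j\le n$, and the bin $\{a,\dots,a+w\}$ of $j$ has $w\ge1$. Put $t=\log(\lambda/j)$ and $s=w|t|$. By \eqref{eq:bin},
\[
|\tau(\lambda,j)|\le s+w^2/a\le s+10^{-4}.
\]
Thus $s\ge1/32$ and $|\tau(\lambda,j)|\le2s$.

We use $j!\ge(j/e)^j$, the inequality $e^t-1-t\ge\frac13\min\{t^2,|t|\}$, and $j\ge10^4\ell w^2$. These give
\[
-\log\poi_\lambda(j)\ge j(e^t-1-t)\ge\frac{10^4\ell}3\min\{s^2,s\}\ge104\,\ell s.
\]
Also, $1/\lambda\le e^{|t|}\le e^s$. Since $\ell\ge1$,
\[
\lambda^{-1}\poi_\lambda(j)\,e^{13|\tau(\lambda,j)|}\le e^{27s-104\ell s}\le e^{-77\ell/32}\le n^{-2}.
\]
This proves \eqref{eq:pointwise}.

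The multinomial law is the law of independent $\mathrm{Poisson}(np_x)$ variables conditioned on their sum being $n$. This event has probability at least $1/(e\sqrt n)$. Summing \eqref{eq:pointwise} over $1\le j\le n$ for each class, we conclude that
\[
\E e^{13W}\le e\sqrt n\prod_x(1+p_x)\le e^2\sqrt n.
\]

\section{The Lower Bound for Constant Error}\label{app:packing}

\begin{lemma}\label{lem:packing}
Suppose that $\mathcal P$ contains $H$ distributions, and that a test based on $\Phi$ identifies each of them with probability at least $3/4$. Then $B(n,\eps;\mathcal P)\ge\log_2H-2$ for $\eps\le1/2$.
\end{lemma}

\begin{proof}
Applied to $\Phi'$, the test succeeds with probability at least $1/4$ under each distribution. For a fixed seed it has at most $2^b$ possible answers. Its average success probability is therefore at most $2^b/H$.
\end{proof}

Let $d$ be the largest even integer with $d\le n^{1/3}/9$, and put $g=2/(d(3d+1))\ge1/(2d^2)$. For $\theta\in\{\pm1\}^{d/2}$, define
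\[
p^\theta_{2i-1}=g\,(d+2i-1+\theta_i/3),\qquad p^\theta_{2i}=g\,(d+2i-\theta_i/3).
\]
Each $p^\theta$ is an increasing probability vector. By the Gilbert--Varshamov bound, there are $2^{cd}$ sign vectors at pairwise Hamming distance at least $d/8$. The corresponding distributions have pairwise squared Euclidean distance at least $dg^2/9\ge1/(36d^3)$.

The sorted empirical distribution, padded with zeros to length $d$, is a function of $\Phi$. Sorting does not increase its Euclidean distance to $p^\theta$, so the expected squared distance is at most $1/n$. By Markov's inequality, the nearest candidate is wrong with probability at most $144d^3/n<1/4$. Lemma~\ref{lem:packing} gives $B(n,\eps)\ge cn^{1/3}$.

\section{Bounding the Distribution-Specific Length}\label{app:local}

We prove Theorem~\ref{thm:local}. Put $\Delta=2\sqrt\ell$ and $d=d_n(p)$. Under any distribution $q$,
\begin{equation}\label{eq:concentration}
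\Pr\Bigl(\sup_x|\sqrt{N_x}-\sqrt{nq_x}|>\Delta\Bigr)\le n^{-2}.
\end{equation}
To see this, write $\lambda=nq_x$. At most $n$ classes have $\lambda\ge1$. For each of them, the Chernoff bound and the inequality $j\log(j/\lambda)-j+\lambda\ge(\sqrt j-\sqrt\lambda)^2$ bound the probability of a violation by $2e^{-\Delta^2}=2n^{-4}$. For $\lambda<1$, a violation requires $N_x\ge k:=\lceil4\ell\rceil$. This has probability at most $\lambda^k/k!\le\lambda n^{-4}$. Summing over the classes gives \eqref{eq:concentration}.

\textbf{Upper bound}. Let $q\in\mathcal N(p)$. Outside the event in \eqref{eq:concentration}, every $\sqrt{N_x}$ is within $21\Delta+1$ of one of $d$ fixed integers. By \eqref{eq:spacing}, at most $Cd\ell$ bins are occupied. Each takes $CD^2\ell\le C\ell^3$ bits, including its location. If the list exceeds $Cd\ell^4$ bits, the encoder sends a fixed message. By Theorem~\ref{thm:sufficient}, the error is at most $16n^{-5/2}+n^{-2}\le1/n$.

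\textbf{Lower bound}. Order the classes so that $y_x=\sqrt{np_x}$ is nonincreasing. Greedily choose values $s_1,\dots,s_m$ among the $y_x$ that are at least $40\Delta$ and pairwise at least $40\Delta$ apart. This gives $m\ge cd/\Delta-1$. Define
\[
\chi_i(y)=(20\Delta-|y-s_i|)_+,\qquad w_i=\sum_xy_x\chi_i(y_x).
\]
The functions $\chi_i$ are positive on disjoint sets, and $\chi_i(y)\le y$ for $y\ge0$. Hence $1\le w_i\le n$.

For $|t_i|\le1$, the map $y\mapsto y+\sum_it_i\chi_i(y)$ is nonnegative and nondecreasing on $[0,\infty)$. It moves each point by at most $20\Delta$, and it changes $\sum_xy_x^2$ by $\sum_ia_i(t_i)$, where
\[
a_i(t)=2tw_i+t^2\sum_x\chi_i(y_x)^2.
\]
In particular, $0<a_i(1/6)\le w_i/2$ and $a_i(-1)\le-w_i$.

Pair the indices whose $w_i$ lie in the same dyadic interval. This produces $m'\ge(m-\log_2n-1)/2$ disjoint pairs. For each pair $(i,i')$, continuity gives $t'\in[-1,0]$ with $a_i(1/6)+a_{i'}(t')=0$. Choose $(t_i,t_{i'})$ to be either $(0,0)$ or $(1/6,t')$, and set the unpaired parameters to zero. Each of the $2^{m'}$ choices defines a distribution $q\in\mathcal N(p)$ through
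\[
\sqrt{nq_x}=y_x+\sum_it_i\chi_i(y_x).
\]
These vectors are all nonincreasing, and any two differ in some coordinate by $20\Delta/6>2\Delta$. Sorting is a contraction in the supremum norm. By \eqref{eq:concentration}, the sorted frequencies therefore identify $q$ with probability at least $1-n^{-2}$. Lemma~\ref{lem:packing} gives
\[
B\bigl(n,\eps;\mathcal N(p)\bigr)\ge m'-2\ge cd/\sqrt\ell-C\ell.
\]

\end{document}
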